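# A short proof of the level-set formula for linear-convex McKean-Vlasov control under a Slater or boundedness condition, and a counterexample without them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the level-set representation of mean-field control problems with constraints in law (Germain, Pham and Warin, arXiv:2112.11059, Theorem 2.11). It asserts that a linear-convex problem with finite value has that value as the first zero of an unconstrained auxiliary value function. We show that this is false as stated. With no structural assumption, the first zero is the limit of the values under slightly relaxed constraints, and this gives the general bounds of that paper in a few lines.

For linear-convex problems with finite value, one convex combination then proves the representation under a Slater condition, and the parallelogram law proves it for compact control sets. We determine exactly the control sets for which the original statement holds for all data. We also shorten the proof of the common noise version, which assumes continuous running constraints and the existence of auxiliary optimal controls.

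**Keywords:** mean-field control, state constraints, level sets, exact penalization.

## 1 Introduction

The level-set method replaces a state-constrained control problem by a family of unconstrained ones, indexed by a budget $z$ for the cost. The original value is then sought as the least budget at which the auxiliary value vanishes. We refer to [1] for deterministic systems and to [2, 3] for diffusions. In [3], the auxiliary problem is assumed to have optimal controls.

Germain, Pham and Warin [7] carried the method over to McKean-Vlasov dynamics with constraints on the law of the state. Their Theorem 2.4 bounds the value $V^\Psi$ on both sides by such least budgets $\mathcal Z$. Their central result, Theorem 2.11, states that $\mathcal Z^\Psi=V^\Psi$ for every linear-convex problem with finite value, whether or not optimal controls exist. It also describes the nearly optimal auxiliary controls.

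The closest work on the validity of such formulas is that of Estrin and Friedlander [6], for finite-dimensional convex programs. They use conjugate duality to show that the level-set method returns the dual value, and they observe that compactness or coercivity closes the gap. Ernst and Volle [5] characterize the objectives and the feasible sets that never produce a duality gap. Exact penalization under Slater's condition goes back to Zangwill [10]; see [4] for deterministic control. Duality for stochastic control under qualified expectation constraints is proved in [8]. We know of no earlier correction or other proof of [7, Theorem 2.11].

In this paper we look for the most direct proof of the representation. **It cannot be proved at its stated strength, because it is false:** Example 2.3 satisfies its hypotheses and has $\mathcal Z^\Psi=0$, $V^\Psi=1$. We prove the following instead.

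- Theorem 2.4 of [7], and the assertion of Theorem 2.11 about controls, hold with no convexity. Moreover, $\mathcal Z^\Psi=V^\Psi$ exactly when the value is right-continuous in the constraint level (Theorem 2.1).
- In the linear-convex model with finite value, $\mathcal Z^\Psi=V^\Psi$ under a Slater condition that allows discrete-time constraints, or under a boundedness condition (Theorem 2.4).
- Theorem 2.11 of [7] holds for all data with a given convex control set $A$ if and only if $A$ is bounded and contains every segment $[a,a')$ with $a\in A$, $a'\in\overline A$ (Theorem 3.1).

The argument in [7] uses a target problem, a Lipschitz estimate, a modified constraint, joint convexity of the auxiliary value, and continuity of a convex perturbation function. Under the Slater condition, ours uses one elementary equivalence and one convex combination, and no duality. The tools are classical. The equivalence is a convexity-free form of the viewpoint of [6], and mixing with a strictly feasible point is the usual device of exact penalization. The bounded case follows the proof of the Hilbert projection theorem and the standard existence argument for linear-convex control [9, Chapter 2].

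The paper is arranged as follows. Section 2 contains the counterexample, the representation and their proofs. Section 3 classifies the control sets. Section 4 treats common noise, and Section 5 applies the result to portfolio selection.

## 2 The constrained mean-field problem

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$, and let $X_0\in L^2(\mathcal F_0,\mathbb R^d)$. Denote by $H$ the Hilbert space of progressively measurable $\mathbb R^q$-valued processes with $\|\alpha\|^2=\mathbb E\int_0^T|\alpha_t|^2dt<\infty$. The set $\mathcal A$ of controls consists of the elements of $H$ with values in a nonempty set $A\subseteq\mathbb R^q$. The state starts from $X_0$, and the dynamics and cost are

$$
dX_t^\alpha=b\big(t,X^\alpha_t,\alpha_t,\mathbb P_{(X^\alpha_t,\alpha_t)}\big)\,dt+\sigma\big(t,X^\alpha_t,\alpha_t,\mathbb P_{(X^\alpha_t,\alpha_t)}\big)\,dW_t,
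$$

$$
J(\alpha)=\mathbb E\Big[\int_0^Tf\big(t,X^\alpha_t,\alpha_t,\mathbb P_{(X^\alpha_t,\alpha_t)}\big)\,dt+g\big(X^\alpha_T,\mathbb P_{X^\alpha_T}\big)\Big].
$$

As in [7], we assume that the equation has a unique square-integrable solution and that $J$ is real-valued.

The constraints are given by functions $\Psi_1,\dots,\Psi_k:[0,T]\times\mathcal P_2(\mathbb R^d)\to\mathbb R$, with maximum $\Psi$. Write

$$
\psi_{t,l}(\alpha)=\Psi_l(t,\mathbb P_{X_t^\alpha}),\qquad G(\alpha)=\sup_{t,l}\psi_{t,l}(\alpha)\in(-\infty,+\infty].
$$

A control is *admissible* if $G(\alpha)\le0$. With $\inf\emptyset=+\infty$, the value is

$$
V^\Psi=\inf\{J(\alpha):\alpha\in\mathcal A,\ G(\alpha)\le0\}.
$$

### 2.1 The auxiliary problem and its zero level set

Put $\{x\}_+=\max(x,0)$ and

$$
\mathcal Y^\Psi(z)=\inf_{\alpha\in\mathcal A}\big[\{J(\alpha)-z\}_++\{G(\alpha)\}_+\big],\qquad 
\mathcal Z^\Psi=\inf\{z\in\mathbb R:\mathcal Y^\Psi(z)=0\}.\tag{2.1}
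$$

These are the objects of [7], where $J(\alpha)-z$ is written as $\widehat g(\mathbb P_{X_T^\alpha})-Z_T^{z,\alpha}$ by means of an extra state variable. We compare them with the value at constraint level $\delta\in\mathbb R$,

$$
v(\delta)=\inf\{J(\alpha):\alpha\in\mathcal A,\ G(\alpha)\le\delta\}\in[-\infty,+\infty].
$$

The function $v$ is non-increasing, $v(0)=V^\Psi$, and $v(0+)=\sup_{\delta>0}v(\delta)$.

**Theorem 2.1.**

1. *For $z\in\mathbb R$, we have $\mathcal Y^\Psi(z)=0$ if and only if $z\ge v(0+)$. Hence $\mathcal Z^\Psi=v(0+)$, and $\mathcal Z^\Psi=V^\Psi$ if and only if $v$ is right-continuous at $0$.*
2. *We have $\mathcal Y^\Psi(z)=0$ for every real $z\ge V^\Psi$, and*
$$\mathcal Z^\Psi\le V^\Psi\le\inf_{\varepsilon>0}\mathcal Z^{\Psi+\varepsilon}.$$
3. *If $V^\Psi$ is finite, every $\varepsilon$-optimal control $\alpha$ for $\mathcal Y^\Psi(V^\Psi)$ satisfies $J(\alpha)\le V^\Psi+\varepsilon$ and $G(\alpha)\le\varepsilon$.*

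Part 2 contains [7, Theorem 2.4], and part 3 is the second assertion of [7, Theorem 2.11]. The proof, in Section 2.3, uses only that $J$ and $G$ are functions on a set.

### 2.2 Representation of the value

We work in the linear-convex model of [7, Assumption 2.8]. Below, $\bar x$ and $\bar a$ denote the means of the state and of the control under the measure argument.

**Assumption 2.2.** The set $A$ is convex. The coefficients $b$ and $\sigma$ are affine in $(x,a,\bar x,\bar a)$, with coefficients that are bounded measurable functions of time. Moreover,

$$
f=\tilde f(t,x,a,\bar x,\bar a),\qquad g=\tilde g(x,\bar x),\qquad \Psi_l=\tilde\Psi_l(t,\bar x),
$$

where $\tilde f(t,\cdot)$, $\tilde g$ and $\tilde\Psi_l(t,\cdot)$ are finite convex functions on the whole space. The costs $\tilde f,\tilde g$ are measurable and, for $a,\bar a\in A$, grow at most quadratically, uniformly in $t$.

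The last condition includes the linear growth assumed in [7]. Under Assumption 2.2 the map $\alpha\mapsto X^\alpha$ is affine, by uniqueness for the state equation. Therefore

$$
\mathcal A\text{ is convex, and }J\text{ and all the }\psi_{t,l}\text{ are convex on }\mathcal A.\tag{2.2}
$$

Theorem 2.11 of [7] claims that Assumption 2.2 and finiteness of $V^\Psi$ imply $\mathcal Z^\Psi=V^\Psi$. The following counterexample is modelled on the duality gap usually attributed to Duffin. Its data are Lipschitz and independent of time.

**Example 2.3.** Take $T=1$, $A=\mathbb R^2$, $X_0=0$ and $dX_t=\alpha_t\,dt+dW_t$ in $\mathbb R^2$, with

$$
\tilde f=0,\qquad \tilde g(x,\bar x)=|\bar x_2-1|,\qquad \tilde\Psi(t,\bar x)=\sqrt{\bar x_1^2+\bar x_2^2}-\bar x_1 .
$$

The zero control is admissible. The constraint forces $\bar x_2=0$, so every admissible control has cost $1$. On the other hand, the constant control $(n,1)$ gives $\mathbb E X_t=(nt,t)$. It has $J=0$ and $G=\sqrt{n^2+1}-n\le 1/(2n)$. Thus $\mathcal Y^\Psi(0)=0$, while $\mathcal Y^\Psi(z)\ge -z>0$ for $z<0$. We conclude that

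$$
\mathcal Z^\Psi=0<1=V^\Psi .
$$

An additional hypothesis is therefore needed. We say that $A$ has the *segment property* if

$$
(1-\theta)a+\theta a'\in A\qquad\text{for all }a\in A,\ a'\in\overline A,\ \theta\in[0,1).
$$

Closed convex sets, open convex sets and intervals all have this property.

**Theorem 2.4.** *Let Assumption 2.2 hold and let $V^\Psi$ be finite. Then $\mathcal Z^\Psi=V^\Psi$ under either of the following conditions.*

**(S)** *There are $\alpha^0\in\mathcal A$ and $\eta>0$ such that, for each $(t,l)$, either $\psi_{t,l}(\alpha^0)\le-\eta$, or $\psi_{t,l}\le0$ on all of $\mathcal A$.*

**(B)** *The set $A$ has the segment property, and $\{\alpha\in\mathcal A:J(\alpha)\le V^\Psi+1,\ G(\alpha)\le1\}$ is bounded in $H$.*

*Under* (S), *Assumption 2.2 may be replaced by (2.2), and for every $\Lambda>0$ with $\Lambda\ge\Lambda_0:=(J(\alpha^0)-V^\Psi)/\eta$,*

$$
\mathcal Y^{\Lambda\Psi}(z)=\{V^\Psi-z\}_+,\qquad z\in\mathbb R.\tag{2.3}
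$$

The second alternative in (S) accounts for dates at which nothing is imposed. Constraints at finitely many dates thus satisfy (S) as soon as one control meets them all strictly. Condition (B) requires no strict feasibility. It holds if $A$ is compact, or if $A$ is closed and $J(\alpha)\to\infty$ as $\|\alpha\|\to\infty$.

**Remark 2.5 (the gap in [7]).** The proof in [7] sets

$$
\overline\Psi_\kappa=\Psi-\kappa\mathbf 1_{\{\Psi\le0\}},\qquad \Phi(\varepsilon)=\mathcal Z^{\overline\Psi_\kappa+\varepsilon},
$$

with $\kappa>0$. It derives the convexity of $\Phi$, and then its continuity at $0$, from [7, Lemma 2.9]. That lemma requires a convex constraint function. But $\overline\Psi_\kappa(t,\cdot)$ jumps at the boundary of the constraint set, so it is not convex unless that set is empty or the whole space.

In fact, for $0<\delta\le\varepsilon\le\kappa$, the inequality $\overline\Psi_\kappa+\varepsilon\le\delta$ is equivalent to $\Psi\le0$. Theorem 2.1 then gives $\Phi=V^\Psi$ on $(0,\kappa]$, whereas $\Phi(0)=\mathcal Z^\Psi$. In Example 2.3, $\Phi$ jumps from $0$ to $1$.

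The argument of [7] can be run with $\Psi$ in place of $\overline\Psi_\kappa$ if $\mathcal Z^{\Psi+\varepsilon_0}<\infty$ for some $\varepsilon_0>0$. By Theorem 2.1 this forces $v(-\varepsilon_0/2)<\infty$, which is a special case of (S).

### 2.3 Proofs

*Proof of Theorem 2.1.* 1) The equality $\mathcal Y^\Psi(z)=0$ means that, for all $\delta,\delta'>0$, some control has $G\le\delta$ and $J\le z+\delta'$. This says that $v(\delta)\le z$ for all $\delta>0$.

2) Since $v(0+)\le v(0)$, part 1 gives the first claim and the lower bound. Applied to $\Psi+\varepsilon$, it gives $\mathcal Z^{\Psi+\varepsilon}=\sup_{\delta>0}v(\delta-\varepsilon)\ge v(0)$.

3) As $\mathcal Y^\Psi(V^\Psi)=0$, both non-negative terms in (2.1) are at most $\varepsilon$. ∎

*Proof of Theorem 2.4 under* (S). The control $\alpha^0$ is admissible, so $\Lambda_0\ge0$. Take $\alpha\in\mathcal A$ with $\delta:=\{G(\alpha)\}_+<\infty$, and set

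$$
\alpha'=\frac{\eta\,\alpha+\delta\,\alpha^0}{\eta+\delta}.
$$

If $\psi_{t,l}(\alpha^0)\le-\eta$, convexity gives $(\eta+\delta)\psi_{t,l}(\alpha')\le\eta\delta-\delta\eta=0$. The remaining constraints hold for every control. So $\alpha'$ is admissible, and $(\eta+\delta)V^\Psi\le\eta J(\alpha)+\delta J(\alpha^0)$. Rearranging,

$$
V^\Psi\le J(\alpha)+\Lambda_0\{G(\alpha)\}_+.\tag{2.4}
$$

Hence $V^\Psi-\Lambda_0\varepsilon\le v(\varepsilon)\le V^\Psi$ for all $\varepsilon>0$, and $\mathcal Z^\Psi=v(0+)=V^\Psi$.

In (2.3), the inequality $\ge$ follows from (2.4). The inequality $\le$ follows by restricting the infimum to admissible controls. ∎

*Proof of Theorem 2.4 under* (B). Let $z\le V^\Psi$ satisfy $\mathcal Y^\Psi(z)=0$. By Theorem 2.1, it suffices to show that $V^\Psi\le z$. The sets

$$
C_n=\{\alpha\in\mathcal A: J(\alpha)\le z+1/n,\ G(\alpha)\le1/n\}
$$

are nonempty, convex, bounded and decreasing. So $r_n=\inf_{C_n}\|\alpha\|^2$ increases to a finite limit $r$. Choose $\alpha^n\in C_n$ with $\|\alpha^n\|^2\le r+1/n$. For $m\ge n$, the midpoint of $\alpha^n$ and $\alpha^m$ lies in $C_n$, and the parallelogram law gives

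$$
\|\alpha^n-\alpha^m\|^2\le4(r+1/n-r_n)\longrightarrow0.
$$

Thus $\alpha^n$ converges in $H$ to an $\overline A$-valued process $\alpha^*$.

The formulas of Assumption 2.2 define $J$ and $\psi_{t,l}$ as convex functions of $\overline A$-valued controls. These functions are continuous in $H$. Indeed, Itô's isometry and Gronwall's lemma give

$$
\sup_t\mathbb E|X_t^\alpha-X_t^{\alpha'}|^2\le C\|\alpha-\alpha'\|^2 .
$$

Finite convex functions on Euclidean space are continuous, and quadratic growth makes the cost integrands uniformly integrable along $L^2$-convergent sequences. Consequently $J(\alpha^*)\le z$ and $\psi_{t,l}(\alpha^*)\le0$ for all $(t,l)$.

If $A$ is closed, $\alpha^*$ is admissible and we are done. In general, take an admissible control $\hat\alpha$, which exists since $V^\Psi<\infty$. By the segment property and convexity, $(1-\theta)\hat\alpha+\theta\alpha^*$ is admissible for $\theta\in[0,1)$. So $V^\Psi\le(1-\theta)J(\hat\alpha)+\theta z$, and we let $\theta\uparrow1$. ∎

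## 3 Control sets for which the original statement holds

We now show that Theorem 2.4 recovers [7, Theorem 2.11] for every control set on which that statement is true.

**Theorem 3.1.** *For a nonempty convex set $A\subseteq\mathbb R^q$, the following are equivalent.*

1. *Every problem with control set $A$, in any state dimension, that satisfies Assumption 2.2 and has finite value satisfies $\mathcal Z^\Psi=V^\Psi$.*
2. *The set $A$ is bounded and has the segment property.*

*Proof.* Statement 2 implies (B), hence statement 1. For the converse we construct a counterexample for each way in which statement 2 can fail. Both have $T=1$, $f=0$ and Lipschitz data. We write $m_t=\mathbb E X_t^\alpha$.

*Suppose that $A$ is unbounded.* Fix $a^0\in A$. One of the affine functions $\ell(a)=\pm(a_i-a^0_i)$ is unbounded above on $A$, and convexity gives $\ell(A)\supseteq[0,\infty)$. In dimension one, take

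$$
X_0=0,\qquad dX_t=\ell(\alpha_t)\,dt+dW_t,\qquad \tilde\Psi(t,\bar x)=(1-t)(\bar x-1),\qquad J=|m_1-2|.
$$

The constant control $a^0$ is admissible. Every admissible control has $m_t\le1$ for $t<1$, hence $m_1\le1$ by continuity. So $1\le V^\Psi<\infty$.

A deterministic control with $\ell(\alpha_t)=2n\mathbf 1_{\{t>1-1/n\}}$ has $m_t=0$ up to time $1-1/n$, after which $m_t$ increases to $2$. It has $J=0$ and $G\le1/n$, so $\mathcal Z^\Psi=0$.

*Suppose that the segment property fails.* There are $a\in A$, $a'\in\overline A$ and a point $c\notin A$ strictly between them. In dimension $q$, take

$$
X_0=a,\qquad dX_t=(\alpha_t-a)\,dt+dW_t,\qquad \tilde\Psi(t,\bar x)=\operatorname{dist}(\bar x,[a,a']),\qquad J=|m_1-a'|.
$$

The constant control $a$ is admissible, so $V^\Psi$ is finite. Choose $a^n\in A$ with $a^n\to a'$. The constant control $a^n$ has $m_t=(1-t)a+ta^n$, so $J$ and $G$ are both at most $|a^n-a'|$. Hence $\mathcal Z^\Psi=0$.

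For any control, $m_1=\mathbb E\int_0^1\alpha_t\,dt$ belongs to $A$. To check this standard fact, let $L$ be an affine subspace of least dimension containing $\alpha_t(\omega)$ almost everywhere. Then $m_1\in L$. If $m_1\notin A$, separation in $L$ gives a nonconstant affine function $h$ on $L$ with $h(m_1)=0$ and $h\ge0$ on $A\cap L$. Then $h(\alpha)$ is non-negative with mean zero, so it vanishes almost everywhere. This contradicts the minimality of $L$.

Every admissible control therefore has $m_1\in A\cap[a,a']$, and this set lies in $[a,c]$ by convexity. So $V^\Psi\ge|c-a'|>0$. ∎

**Remark 3.2.** In the first counterexample, the control $a^0$ meets the constraint strictly for every $t<1$, and the constraint is void at $t=1$. Hence the margin $\eta$ in (S) cannot be allowed to depend on $t$.

## 4 The case of common noise

Theorem 2.1 also shortens the proof of the common noise result [7, Theorem 4.5]. Here the dynamics contain an additional term $\sigma^0\,dW^0_t$, where $W^0$ is an independent Brownian motion with filtration $\mathbb F^0$. All laws in the coefficients and costs are conditional on $W^0$. No convexity is assumed.

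Let $\mu^\alpha_t$ be the conditional law of $X_t^\alpha$. Since $X^\alpha$ is continuous and $\mathbb E\sup_t|X_t^\alpha|^2<\infty$ under the usual Lipschitz conditions, we may take $t\mapsto\mu_t^\alpha$ continuous in $\mathcal P_2(\mathbb R^d)$. Let $\xi^\alpha$ be the conditional expectation of the total cost given $W^0$. It is integrable and $\mathcal F_T^0$-measurable, with $\mathbb E\xi^\alpha=J(\alpha)$.

A control is now admissible if, almost surely, $\Psi(t,\mu_t^\alpha)\le0$ for all $t$ and $\varphi(\mu_T^\alpha)\le0$, where $\varphi$ is a terminal constraint function. Let $V^0$ be the infimum of $J$ over admissible controls. The auxiliary problem of [7] is

$$
\mathcal U(z)=\inf_{\alpha,\beta}\Big[\mathbb E\Big\{\xi^\alpha-z-\int_0^T\beta_t\,dW_t^0\Big\}_++G^0(\alpha)\Big],\tag{4.1}
$$

where $\beta$ ranges over the square-integrable $\mathbb F^0$-progressive processes and

$$
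G^0(\alpha)=\mathbb E\Big[\int_0^T\{\Psi(t,\mu_t^\alpha)\}_+\,dt+\{\varphi(\mu_T^\alpha)\}_+\Big].
$$

**Theorem 4.1.** *Assume, as in [7], that $\Psi$ is continuous and that the infimum in (4.1) is attained for each $z$. Then $\mathcal U(z)=0$ if and only if $z\ge V^0$. If $V^0$ is finite and $(\alpha,\beta)$ is optimal for $\mathcal U(V^0)$, then $\alpha$ is optimal for the constrained problem.*

*Proof.* By continuity, $G^0(\alpha)=0$ if and only if $\alpha$ is admissible. Next, for every integrable $\mathcal F_T^0$-measurable $\xi$,

$$
\inf_\beta\mathbb E\Big\{\xi-z-\int_0^T\beta_t\,dW_t^0\Big\}_+=\{\mathbb E\xi-z\}_+.\tag{4.2}
$$

Jensen's inequality gives $\ge$. For the reverse inequality, take bounded $\mathcal F_T^0$-measurable $\xi_n\to\xi$ in $L^1$. Itô's representation theorem gives $\xi_n=\mathbb E\xi_n+\int_0^T\beta^n_t\,dW_t^0$. The choice $\beta=\beta^n$ bounds the left side of (4.2) by $\mathbb E|\xi-\xi_n|+\{\mathbb E\xi_n-z\}_+$, and we let $n\to\infty$.

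Thus $\mathcal U$ has the form (2.1) with $G^0$ in place of $G$, and Theorem 2.1 gives $\mathcal U(z)=0$ for $z\ge V^0$. Conversely, if $\mathcal U(z)=0$, a minimizer has $G^0(\alpha)=0$ and, by (4.2), $J(\alpha)\le z$. So $V^0\le z$. The case $z=V^0$ gives the last claim. ∎

## 5 Application to the mean-variance problem

Consider the primal Markowitz problem of [7, Section 5.2]. The wealth follows $dX_t=\alpha_t(r\,dt+\sigma\,dW_t)$ with $X_0=x_0$, $A=\mathbb R$ and $\sigma>0$. We minimize $J=-\mathbb E X_T$ subject to $\operatorname{Var}(X_T)\le\vartheta$, where $\vartheta>0$. This corresponds to

$$
\Psi(t,\mu)=(\operatorname{Var}(\mu)-\vartheta)\mathbf 1_{\{t=T\}}.
$$

The constraint is not a function of the mean, so Assumption 2.2 does not apply. However, (2.2) holds, and so does (S) with $\alpha^0=0$ and $\eta=\vartheta$.

To bound $\Lambda_0$, put $\rho=r/\sigma$ and $D_t=\exp(-\rho W_t-\rho^2t/2)$. By Itô's formula, $DX$ is a local martingale. It is dominated by the integrable variable $\sup_tD_t\,\sup_t|X_t|$, so $\mathbb E[D_TX_T]=x_0$. For every admissible control, the Cauchy–Schwarz inequality then gives

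$$
\mathbb E X_T-x_0=-\operatorname{Cov}(D_T,X_T)\le\sqrt{\vartheta\,(e^{\rho^2T}-1)}.
$$

Hence $V^\Psi$ is finite and $\Lambda_0\le\sqrt{(e^{\rho^2T}-1)/\vartheta}$.

The experiment in [7] uses $\vartheta=(e^{\rho^2T}-1)/4$. For that choice, (2.3) yields

$$
\inf_{\alpha\in\mathcal A}\Big[\{-\mathbb E X_T^\alpha-z\}_++\Lambda\{\operatorname{Var}(X_T^\alpha)-\vartheta\}_+\Big]=\{V^\Psi-z\}_+\qquad\text{for all }\Lambda\ge2.
$$

This justifies the level-set method for this problem. It also explains the affine profile that [7] observes numerically for large $\Lambda$.
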